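# Asymptotic Minimax Estimation of Sparse Multivariate Normal Means under All Quadratic Losses at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the estimation of $n$ normal mean vectors of dimension $k$, at most $q=o(n)$ of them nonzero, when the quadratic loss is not known in advance. We show that one estimator can attain the exact asymptotic minimax error under every quadratic loss if and only if $k=o(q+\log(n/q))$. For $k\le n$, the unavoidable inflation of the minimax error is of order $1+\sqrt{k/(q+\log(n/q))}$. Estimators that treat the vectors separately, including the global-local posterior means of Qin and Ghosh (2023), can succeed only if $k=o(\log(n/q))$. The larger range is reached by choosing the shrinkage factors jointly.

## 1 Introduction

The benchmark for sparse normal means is due to Donoho et al. (1992). If at most $q=o(n)$ of $n$ means are nonzero, the minimax squared error is asymptotic to $2q\log(n/q)$. Van der Pas et al. (2014) showed that the horseshoe estimator attains this rate, and Ghosh and Chakrabarti (2017) obtained the exact constant for a class of global-local priors.

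Qin and Ghosh (2023) carried this theory over to mean vectors of fixed dimension $k$ under the Mahalanobis loss. Their Remark 1 notes that their argument gives the minimax error under the Euclidean loss only up to a constant. A posterior mean, however, does not depend on the quadratic loss by which it is judged. This raises a question with no univariate counterpart. *Can one estimator be exactly minimax under all quadratic losses?* Such an estimator could be released to users interested in different linear combinations of the $k$ responses.

Estimation under incompletely specified quadratic losses goes back at least to Brown (1975). The closest work is Matsuda (2022), who shows that in fixed dimension a blockwise Efron–Morris estimator is exactly minimax over multivariate Sobolev ellipsoids, each under its corresponding quadratic loss. For group-sparse means, Lounici et al. (2011) give minimax rates under squared error, and Ma and Wu (2015) give rates under all unitarily invariant norms. Block thresholding under squared error is analysed by Cai (1999) and Donoho et al. (2013). None of these papers determines whether a sparse estimator can adapt to the weight matrix of the loss.

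We first compute the minimax error for a given quadratic loss, which serves as the yardstick. We then prove the main result: simultaneous minimaxity is possible exactly when $k=o(q+\log(n/q))$. We also find the order of the price paid beyond this threshold.

Our last results concern separable estimators, for which the threshold drops to $k=o(\log(n/q))$. For example, let $q\sim n^{1/2}$ and $k\sim n^{1/4}$. The global-local posterior means then exceed the minimax error under some loss by a factor of order at least $n^{1/4}/\log n$. The estimator proposed here is asymptotically minimax under every quadratic loss.

Section 2 contains the minimax error and the main theorem. Section 3 treats separable estimators and global-local priors, and Section 4 gives some final remarks. The lemmas are proved in Appendix A and the theorems in Appendix B.

## 2 Point Estimation under Quadratic Losses

### 2.1 Asymptotic Minimax Error under a Given Loss

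Let $X_i\sim N_k(\theta_i,\Sigma)$ independently for $i=1,\dots,n$, with $\Sigma$ known and positive definite. Let $\Theta$ be the matrix with rows $\theta_i^T$, and let $L_0[q]$ be the set of such matrices with at most $q$ nonzero rows. Throughout, $1\le q=q_n=o(n)$, the dimension $k=k_n\ge1$ is arbitrary, and
$$\ell=\log(n/q)\to\infty .$$

Consider the loss $\sum_i(\hat\theta_i-\theta_i)^TQ(\hat\theta_i-\theta_i)$, where $Q\ne0$ is positive semidefinite. Multiplying the data by $\Sigma^{-1/2}$ preserves sparsity and replaces $Q$ by $W=\Sigma^{1/2}Q\Sigma^{1/2}$. We may therefore assume that
$$X_i=\theta_i+Z_i,\qquad Z_i\sim N_k(0,I).$$
The Mahalanobis loss is now $W=I$, and the original Euclidean loss is $W=\Sigma$. Write $|x|_W^2=x^TWx$ and
$$\mathrm{Risk}(\hat\Theta,W)=\sup_{\Theta\in L_0[q]}\sum_{i=1}^nE|\hat\theta_i-\theta_i|_W^2,\qquad \mathrm{Risk}^*(W)=\inf_{\hat\Theta}\mathrm{Risk}(\hat\Theta,W).$$

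Let $w_1\ge\dots\ge w_k$ be the eigenvalues of $W$, and let $\psi(s)=s-\log(1+s)$. Define
$$T(W)=\max\Big\{\sum_jw_js_j:\ s_j\ge0,\ \sum_j\psi(s_j)\le2\ell\Big\},\qquad R(W)=\max\{\operatorname{tr}W,\ T(W)\}.$$
Here $\operatorname{tr}W$ is the cost of estimating a large signal, and $T(W)$ is the cost of missing a signal that cannot be located.

**Theorem 1.** *Uniformly in $k$ and $W$,*
$$\mathrm{Risk}^*(W)=qR(W)(1+o(1)).$$

**Remark 1.** If $k=o(\ell)$, Lemma 1 gives $R(W)\sim2\ell w_1$. The Euclidean minimax error is then asymptotic to $2\lambda_{\max}(\Sigma)q\log(n/q)$. Since $|x|_W^2\le w_1|x|^2$, any estimator that is asymptotically minimax for $W=I$ is so for every $W$ in this range. The question becomes nontrivial once $k$ is of order $\ell$.

### 2.2 Minimax Estimation under All Losses

Define the *price* of an estimator, and the optimal price, by
$$\rho(\hat\Theta)=\sup_W\frac{\mathrm{Risk}(\hat\Theta,W)}{\mathrm{Risk}^*(W)},\qquad \rho^*=\inf_{\hat\Theta}\rho(\hat\Theta)\ge1 .$$
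A sequence of estimators is *simultaneously minimax* if its price tends to one. The relevant parameter turns out to be
$$\gamma=\frac{k}{q+\ell}.$$

We now define an estimator $\hat\Theta^J$, with $J$ standing for "joint".

Suppose first that $\gamma\le1$. Put $\mathcal W=\{W:R(W)=1\}$ and $\eta=4\sqrt\gamma+\ell^{-1/2}$, and let
$$h_i(W)=\big(|X_i|_W^2-\operatorname{tr}W-1-\eta\big)_+,\qquad H(\kappa)=\max_{W\in\mathcal W}\sum_{i=1}^n\kappa_ih_i(W).$$
The estimator is
$$\hat\theta_i^J=(1-\hat\kappa_i)X_i,\qquad \hat\kappa=\operatorname*{argmin}_{\kappa\in[0,1]^n}\Big\{\sum_{i=1}^n(1-\kappa_i)^2+H(\kappa)\Big\}.\tag{1}$$
The objective is strictly convex, so $\hat\kappa$ is unique. The estimator has the same form as a global-local posterior mean, but its shrinkage factors are coupled through the maximum over $W$.

Suppose next that $\gamma>1$. For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, put $\|M\|_{(\ell)}=\ell^{-1}\sum_{j\le\lceil\ell\rceil}\sigma_j$. Let $X_B$ be the submatrix of the data with rows in $B$. Choose $\hat S$ among the sets of size $q$ to minimize
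$$\max\big\{\|X_BX_B^T-kI\|_{(\ell)}:\ B\cap\hat S=\emptyset,\ |B|\le q\big\},\tag{2}$$
and set $\hat\theta_i^J=X_i1(i\in\hat S)$.

**Theorem 2.** *There are absolute constants $c,K>0$ such that, as $n\to\infty$,*
$$\rho(\hat\Theta^J)\le1+K\sqrt\gamma+o(1)\tag{3}$$
*and*
$$\rho^*\ge1+c\min(\gamma,1)^2-o(1).\tag{4}$$
*If $\ell=o(q)$, the exponent $2$ in (4) can be replaced by $1/2$. Moreover, for each fixed $\epsilon\in(0,1)$ and all large $n$,*
$$\rho^*\ge c\sqrt\epsilon\,\min\{\sqrt\gamma,\ (n/q)^{1-\epsilon}\}.\tag{5}$$

The first corollary is immediate. For the second, take $\epsilon=1/2$ and note that $k\le n$ implies $\gamma\le n/q$.

**Corollary 1.** *A simultaneously minimax estimator exists if and only if*
$$k=o\big(q+\log(n/q)\big),$$
*and then (1) is one. An estimator with bounded price exists if and only if $k=O(q+\log(n/q))$.*

**Corollary 2.** *If $k\le n$, then $\rho^*\asymp1+\sqrt\gamma$. If also $\ell=o(q)$, then for an absolute constant $c'>0$,*
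$$1+c'\sqrt\gamma-o(1)\le\rho^*\le1+K\sqrt\gamma+o(1).$$

**Remark 2.** The role of $q$ can be explained informally. A loss is dangerous only if it gives heavy weight to many of the signals. Those signals then share directions, which the data reveal when $k=o(q)$. The lower bound hides part of each signal in a common random subspace of dimension of order $\ell$, and lets the loss put weight on that subspace.

## 3 Separable Estimators and Global-Local Priors

Call an estimator *separable* if each $\hat\theta_i$ is a function of $X_i$ alone. The posterior mean is separable whenever the $\theta_i$ are independent a priori. This holds for both the tuning parameter model and the Exponential-Inverse-Gamma model of Qin and Ghosh (2023).

Let $\rho^{\rm sep}$ be the infimum of the price over separable estimators. Let $s^*>0$ solve $k\psi(s^*)=2\ell$. By convexity $T(I)=ks^*$, and we put
$$\rho^\circ=\frac{T(I)}{2\ell}=\frac{s^*}{s^*-\log(1+s^*)} .$$

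**Theorem 3.** *Suppose that $\log k=o(\ell)$. Then $\rho^{\rm sep}=\rho^\circ(1+o(1))$. If in addition $q=o(\ell)$, then also $\rho^*=\rho^\circ(1+o(1))$.*

*Without any restriction on $k$, a separable simultaneously minimax estimator exists if and only if $k=o(\ell)$.*

For $k\sim\ell$, the number $1+s^*$ tends to the block thresholding constant $4.505\ldots$ of Cai (1999), and $\rho^\circ$ tends to about $1.75$. If $k/\ell\to\infty$, then $\rho^\circ\sim\sqrt{k/\ell}$.

Global-local priors pay more than this. Write them as $\theta_i\mid\kappa_i\sim N_k(0,(\kappa_i^{-1}-1)I)$, with the $\kappa_i$ drawn independently from a law $\Pi_n$ on $(0,1]$.

**Theorem 4.** *Suppose that $k/\ell\to\infty$, and that $\Pi_n(\mathcal I)\ge e^{-O(\ell)}$ for every fixed open interval $\mathcal I$ containing $1/2$. Then the posterior mean has price at least $(1-o(1))k/(8\ell)$.*

Both models of Qin and Ghosh (2023), with their tuning, meet this condition. Each gives mass $(q/n)^{1+o(1)}$ to every fixed interval with endpoints in $(0,1)$. The mechanism is the one behind the componentwise risk of about $k/4$ of the James–Stein estimator (Efron and Morris, 1972).

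## 4 Final Remarks

Under nearly-black sparsity, ignorance of the quadratic loss is asymptotically free exactly when $k=o(q+\log(n/q))$. When $q$ is much larger than $\log(n/q)$, most of this range is out of reach of the posterior mean of any prior with independent rows.

Several questions remain open. The exact constant in the price is not determined here when $k\asymp q\gtrsim\ell$. The estimator $\hat\Theta^J$ uses $q$ and $\Sigma$, as do the estimators of Qin and Ghosh (2023), and we do not claim that it is computable in polynomial time. We also do not know whether the posterior mean of a hierarchical prior can cover the whole range.

## Appendix A: Lemmas

Below, $K$ is a generic absolute constant. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. We use four standard facts.

**(F1)** If $g_1,\dots,g_M$ are nonnegative $b$-Lipschitz functions of a standard normal vector, then $E\max_jg_j^2\le K\{\max_j(Eg_j)^2+b^2\log(2M)\}$. This follows from Gaussian concentration and a union bound.

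**(F2)** For an $m\times k$ standard normal matrix with $m\le k$, we have $E\sigma_m\ge\sqrt k-\sqrt m$. With probability at least $1-2e^{-t^2/2}$, all $m$ singular values lie within $\sqrt m+t$ of $\sqrt k$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** There is an absolute $K_0\ge1$ such that a $q\times r$ matrix $A$ of independent random signs satisfies $\|A\|^2\le K_0(q+r)$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5).

**(F4)** If $G$ is an $m\times k$ standard normal matrix, the spectrum of $G^TG$ has the same law as that of $D^TD$, where $D$ is $k\times k$ upper bidiagonal with independent entries. The diagonal entries are $d_j\sim\chi_{m-j+1}$ for $j\le m\wedge k$. The superdiagonal entries are $f_j\sim\chi_{k-j}$ for $j\le m\wedge(k-1)$. All other entries vanish. This is Householder bidiagonalization (Silverstein, 1985; Dumitriu and Edelman, 2002).

### A.1 Lemmas for a Given Loss

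In this subsection $Z\sim N_k(0,I)$. The first lemma is a form of the Chernoff bound for weighted chi-square variables; compare Laurent and Massart (2000).

**Lemma 1.** *We have*
$$\max\{2\ell w_1,\ 2\sqrt\ell\|W\|_F\}\le T(W)\le2\ell w_1+2\sqrt\ell\|W\|_F.$$
*For $x\ge1$, $P(|Z|_W^2>\operatorname{tr}W+xT(W))\le e^{-x\ell}$.*

*Proof.* Since $\psi(s)\le\min(s,s^2/2)$, both $s=(2\ell,0,\dots,0)$ and $s_j=2\sqrt\ell w_j/\|W\|_F$ are feasible. This gives the lower bound. The upper bound follows from $s\le\psi(s)+\sqrt{2\psi(s)}$ and the Cauchy–Schwarz inequality.

For the tail bound, take $W$ diagonal. Choose $\lambda>w_1$ so that $s_j=w_j/(\lambda-w_j)$ satisfy $\sum_j\psi(s_j)=2\ell$. Put $T'=\sum_jw_js_j\le T(W)$. Then
$$T'=\lambda\sum_j\frac{s_j^2}{1+s_j}\ge\lambda\sum_j\psi(s_j)=2\lambda\ell.$$
The log likelihood ratio of $N(0,I+\operatorname{diag}(s))$ to $N(0,I)$ at $z$ is
$$\ell+\frac{|z|_W^2-\operatorname{tr}W-T'}{2\lambda}.$$
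On the event in question this exceeds $x\ell$, so Markov's inequality applies. ∎

In particular, every $W\in\mathcal W$ satisfies
$$\operatorname{tr}W\le1,\qquad w_1\le\frac1{2\ell},\qquad\|W\|_F\le\frac1{2\sqrt\ell}.\tag{6}$$

**Lemma 2.** *Let $0<\epsilon\le1$ and $\ell\ge1$. Put $T=T(W)$ and $\mathcal A_W=\{x:|x|_W^2>\operatorname{tr}W+(1+\epsilon)T\}$. Then*
$$E|Z|_W^21(Z\in\mathcal A_W)\le4R(W)e^{-(1+\epsilon)\ell}.$$
*For every $\theta$, with $p=P(\theta+Z\notin\mathcal A_W)$,*
$$|\theta|_W^2\,p\le(1+2\epsilon)Tp+\frac{27T}{\epsilon^2\ell}.$$

*Proof.* The first bound follows by integrating the tail bound of Lemma 1. For the second, we may assume that $y=|\theta|_W^2>(1+2\epsilon)T$. The mean of $|\theta+Z|_W^2$ then exceeds the threshold by at least $\epsilon y/3$. Its variance is $2\|W\|_F^2+4\theta^TW^2\theta\le3Ty/\ell$. Chebyshev's inequality gives $yp\le27T/(\epsilon^2\ell)$. ∎

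**Lemma 3.** *Fix $\epsilon\in(0,1/2)$. Let $s_j\ge0$ satisfy $\sum_j\psi(s_j)\le2\ell$, and put $t_j=(1-2\epsilon)s_j$. Let $\xi$ be independent of $Z$ and have independent coordinates, with $\xi_j=\sqrt{t_j}$ if $t_j>\sqrt\ell$ and $\xi_j\sim N(0,t_j)$ otherwise. Let $\Lambda$ be the likelihood ratio of $\xi+Z$ to $Z$. Then, uniformly in $k$ and $s$,*
$$P\big(\Lambda(\xi+Z)>e^{(1-\epsilon)\ell}\big)\to0.$$
*Also $E|\xi|_W^4\le3(E|\xi|_W^2)^2$ for diagonal $W$.*

*Proof.* A coordinate with $t_j>\sqrt\ell$ contributes mean $t_j/2=(1+o(1))\psi(t_j)/2$ and variance $t_j$ to $\log\Lambda(\xi+Z)$. Any other coordinate contributes mean $\psi(t_j)/2$ and variance $t_j^2/2\le(1+\sqrt\ell)\psi(t_j)$.

By convexity, $\sum_j\psi(t_j)\le2(1-2\epsilon)\ell$. So the total mean is at most $(1-2\epsilon+o(1))\ell$ and the variance is $O(\ell^{3/2})$. Chebyshev's inequality proves the first claim. The second follows from independence and $E\xi_j^4\le3t_j^2$. ∎

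### A.2 Lemmas for the Joint Estimator

The next lemma controls all losses at once while keeping the constant of Lemma 1. From here on, $Z$ is the $n\times k$ noise matrix.

**Lemma 4.** *Let $G$ be an $m\times k$ standard normal matrix, and let $x\ge\ell>1$. With probability at least $1-\ell^{2m}e^{-mx(1-1/\ell)}$, every $W\in\mathcal W$ satisfies*
$$\sqrt{\operatorname{tr}(WG^TG)}\le\sqrt{m(\operatorname{tr}W+x/\ell)}+\sqrt{\gamma(q+m)}.$$

*Proof.* With $O$ ranging over orthogonal matrices, put
$$\nu(M)=\max_O\|MOW^{1/2}\|_F=\Big(\sum_jw_j\sigma_j^2(M)\Big)^{1/2}.$$
This is a seminorm, and $\operatorname{tr}(WG^TG)\le\nu(G)^2$. By (F4), it suffices to bound $\nu(D)$ on an event that does not depend on $W$.

The sign of any single entry of a bidiagonal matrix can be changed by multiplying on both sides by diagonal sign matrices. Thus $\nu(D)$ is even and convex in each bidiagonal entry, and hence nondecreasing in its absolute value. It follows that $\nu(D)\le\nu(D_1)+\nu(D_2)$, where

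- $D_1$ has diagonal $d_j\vee\sqrt m$ for $j=1,\dots,k$, and superdiagonal $(f_j-\sqrt k)_+$;
- $D_2$ has zero diagonal and superdiagonal $f_j\wedge\sqrt k$.

The matrix $D_2$ has rank at most $m$ and norm at most $\sqrt k$. By (6),
$$\nu(D_2)^2\le k\min(1,m/\ell)\le\gamma(q+m).$$

Let $1+s_j>0$ be the ordered eigenvalues of $D_1^TD_1/m$. Since $D_1$ is triangular, computing the trace and the determinant gives
$$Y:=m\sum_j\psi(s_j)=\sum_jm\psi\big((d_j^2/m-1)_+\big)+\sum_j(f_j-\sqrt k)_+^2.$$
The terms on the right are independent, and all but at most $2m$ of them vanish identically. Each exceeds $2t$ with probability at most $e^{-t}$, because
$$P(\chi_m^2>m(1+s))\le e^{-m\psi(s)/2},\qquad P(\chi_k>\sqrt k+u)\le e^{-u^2/2}.$$
Hence $Ee^{(1-1/\ell)Y/2}\le\ell^{2m}$, and $Y\le2mx$ with the stated probability.

The function $\psi$ is nonnegative and convex on $(-1,\infty)$. So on this event the numbers $(\ell/x)(s_j)_+$ are feasible in the definition of $T(W)$. As $T(W)\le1$, we get $\nu(D_1)^2\le m(\operatorname{tr}W+x/\ell)$. ∎

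**Lemma 5.** *Let $\gamma\le1$ and $F=\max_{W\in\mathcal W}\sum_{i=1}^n(|Z_i|_W^2-\operatorname{tr}W-1-\eta)_+$. For large $\ell$,*
$$EF\le q\Big(2\sqrt\gamma+\frac4{\ell-1}\Big).$$

*Proof.* Fix $t\ge0$. Apply Lemma 4 to $Z_B$ for every nonempty $B$, with $m=|B|$ and
$$mx(1-1/\ell)=m(\ell+2+2\log\ell)+q+t.$$
Since $\binom nm\le(en/m)^m\le e^{m(\ell+1)+q}$, the total failure probability is at most $\sum_{m\ge1}e^{-m-t}\le e^{-t}$.

We have $mx/\ell=m(1+\delta)+v$, where $\delta=(3+2\log\ell)/(\ell-1)$ and $v=(q+t)/(\ell-1)$. Outside the failure event, for all $B$ and $W\in\mathcal W$,
$$\begin{aligned}\sum_{i\in B}|Z_i|_W^2&\le(1+\sqrt\gamma)\{m(\operatorname{tr}W+1+\delta)+v\}+(1+\gamma^{-1/2})\gamma(q+m)\\&\le m(\operatorname{tr}W+1+4\sqrt\gamma+2\delta)+2v+2q\sqrt\gamma.\end{aligned}$$
For large $\ell$ we have $2\delta\le\ell^{-1/2}$, and so $F\le2v+2q\sqrt\gamma$. Integrating over $t$ finishes the proof. ∎

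**Lemma 6.** *Let $\gamma>1$ and $F'=\max_{|B|\le q}\|Z_BZ_B^T-kI\|_{(\ell)}$. For $\ell\ge1$, $EF'\le Kq\sqrt\gamma$.*

*Proof.* Singular values do not increase on passing to a submatrix, so we may take $|B|=q<k$. Let $p=q\wedge\lceil\ell\rceil$. Let $g_B$ be the Euclidean norm of the $p$ largest of the numbers $|\sigma_j(Z_B)-\sqrt k|$, $j\le q$.

The vector of singular values is 1-Lipschitz in the Frobenius norm, and hence so is $g_B$. By (F2), $Eg_B\le K\sqrt{pq}$. Since $\log\binom nq\le q(\ell+1)$, (F1) gives $E\max_Bg_B^2\le Kq\ell$.

Now $\ell F'\le\max_B(2\sqrt{kp}\,g_B+g_B^2)$, so $EF'\le K(\sqrt{kpq/\ell}+q)$. The claim follows from $p\le4q\ell/(q+\ell)$. ∎

### A.3 Lemmas for the Lower Bound

The lower bounds use the independent blocks construction (Johnstone, 2019, Chapter 8). Take $q$ disjoint blocks of $N=\lfloor n/q\rfloor$ rows. In block $b$, one uniformly chosen row $J_b$ carries a signal, and the $J_b$ are independent. All other rows have mean zero.

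**Lemma 7.** *Let the integer $r$ and the number $s>0$ satisfy*
$$1\le r\le k/8,\qquad64K_0s^2(q+r)\le k,\tag{7}$$
*and put $a=64r^2s^2/k$. Let $A$ be a $q\times r$ sign matrix conditioned on the event in (F3). Independently, let $V$ be uniform on the $(k-1)\times r$ matrices with orthonormal columns. Let $\xi_1,\dots,\xi_q$ be the rows of $\sqrt sAV^T$, and let primes denote an independent copy. Then, for each $B\subset\{1,\dots,q\}$, the variable $U_B=\sum_{b\in B}\langle\xi_b,\xi_b'\rangle$ satisfies*
$$Ee^{U_B}\le e^{a|B|},\qquad EU_Be^{U_B}\le e^{a|B|}-1.$$

*Proof.* A $(k-1)\times r$ standard normal matrix can be written as $G=V'(G^TG)^{1/2}$, with independent factors. By symmetry $E(G^TG)^{1/2}=\alpha I$, and (F2) gives $\alpha\ge\sqrt{k-1}-\sqrt r\ge\sqrt{k/8}$. Thus $V'=E(G\mid V')/\alpha$, and Jensen's inequality gives $Ee^{\langle M,V'\rangle}\le e^{4\|M\|_F^2/k}$ for every fixed $M$.

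Since $U_B=s\langle VA_B^TA_B',V'\rangle$, it follows that
$$Ee^{2U_B}\le E\exp(\lambda\|A_B^TA_B'\|_F^2),\qquad\lambda=16s^2/k.$$
By (7), $2\lambda\|A_B\|^2\le1/2$. For a vector $\varepsilon$ of independent signs and a standard normal vector $g$,
$$E_\varepsilon e^{\lambda|A_B^T\varepsilon|^2}=E_gE_\varepsilon e^{\sqrt{2\lambda}\,\varepsilon^TA_Bg}\le\det(I-2\lambda A_B^TA_B)^{-1/2}\le e^{2\lambda|B|r}.$$

If $A'$ were unconditioned, its $r$ independent columns would give the bound $y=e^{2\lambda|B|r^2}$. The integrand is at least one, and the conditioning event has probability at least $1/2$. Hence
$$Ee^{2U_B}\le1+2(y-1)\le y^2=e^{a|B|}.$$
The first claim follows by Cauchy–Schwarz. For the second, use $ue^u\le e^{2u}-e^u$ and $Ee^{U_B}\ge e^{EU_B}=1$. ∎

The next proof combines the second moment method with a constrained risk argument in the style of Brown and Low (1996). Its auxiliary uniform variables are those of slice sampling (Neal, 2003).

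**Lemma 8.** *Fix $\epsilon\in(0,1)$. Assume (7), $r=O(\ell)$, $\ell=O(k)$ and $a\le\epsilon\ell/4$. For $0<w\le1$, put $W_0=\operatorname{diag}(1,wI_r,0)$. Suppose that $\mathrm{Risk}(\hat\Theta,W)\le\rho\,qR(W)$ for all $W$, and that either*

*(i) $\mu=\sqrt{2(1-\epsilon)\ell}$ and $\rho=O(1)$, or*

*(ii) $\mu=0$ and $\rho\le e^{(1-\epsilon)\ell}$.*

*Then $\rho R(W_0)\ge(1-o(1))(\mu^2+wrs)$.*

*Proof.* Split off the first column, writing $\Theta=(\vartheta,\Gamma)$, $\hat\Theta=(\hat\vartheta,\hat\Gamma)$ and $X=(x,Y)$. Under $P$, row $J_b$ has mean $(\mu,\xi_b)$, with the $\xi_b$ as in Lemma 7 and independent of the locations. Under $P_0$, it has mean $(\mu,0)$.

*Step 1: many rows remain candidates.* Given everything else, draw $u_b$ independently and uniformly from $(0,e^{\mu x_{J_b}})$. Let $\mathcal F$ be generated by $(x,u)$, which has the same law under $P$ and $P_0$. The density of $u_b$ cancels the likelihood factor $e^{\mu x_{J_b}}$. So, given $\mathcal F$, the $J_b$ are independent and uniform on
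$$C_b=\{i\text{ in block }b:e^{\mu x_i}>u_b\}.$$
Put $\beta=E\min(1,e^a/|C_b|)$. We claim that $\beta$ and $\rho\beta$ are exponentially small in $\ell$.

In case (ii), $|C_b|=N$ and the claim is immediate. In case (i), put $y=\sqrt{2(1-3\epsilon/4)\ell}$. Then $P(x_{J_b}>y)\le e^{-(y-\mu)^2/2}$. If $x_{J_b}\le y$, the set $C_b$ contains every null row of the block with $x_i>y$. The number of such rows is binomial with mean $e^{(3\epsilon/4+o(1))\ell}$. By Chebyshev's inequality, it exceeds $e^{\epsilon\ell/2}$ except with exponentially small probability. Since $a\le\epsilon\ell/4$, the claim follows.

Now define
$$U=\sum_b\log\Big(1+\frac{e^a-1}{|C_b|}\Big),\qquad\mathcal E=\{U\le1\}.$$
Each summand is at most $a\min(1,e^a/|C_b|)$, and $qa\le r^2$ by (7). Therefore $EU\le qa\beta\to0$ and $P(\mathcal E)\to1$.

*Step 2: the estimator is nearly uncorrelated with the signal.* Let $\Pi_{\mathcal F}$ be the law of $\Theta$ given $\mathcal F$ under $P$, and put
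$$(g,G)=\int(\vartheta,\Gamma)\,e^{\langle\Gamma,Y\rangle-\|\Gamma\|_F^2/2}\,d\Pi_{\mathcal F}.$$
A change of measure gives
$$E1_{\mathcal E}\langle\hat\Gamma,\Gamma\rangle=E_01_{\mathcal E}\langle\hat\Gamma,G\rangle,\qquad E1_{\mathcal E}\langle\hat\vartheta,\vartheta\rangle=E_01_{\mathcal E}\langle\hat\vartheta,g\rangle.$$

For two independent draws from $\Pi_{\mathcal F}$, let $B=\{b:J_b=J_b'\}$. Then $\langle\Gamma,\Gamma'\rangle=U_B$ and $\langle\vartheta,\vartheta'\rangle=\mu^2|B|$. Integrating over $Y$ and using Lemma 7,
$$E_0(\|G\|_F^2\mid\mathcal F)=E(U_Be^{U_B}\mid\mathcal F)\le E(e^{a|B|}\mid\mathcal F)-1=e^U-1,$$
$$E_0(|g|^2\mid\mathcal F)\le\mu^2E(|B|e^{a|B|}\mid\mathcal F)\le\mu^2e^U\sum_b\min(1,e^a/|C_b|).$$
Hence $E_01_{\mathcal E}\|G\|_F^2\le2qa\beta$ and $E_01_{\mathcal E}|g|^2\le3q\mu^2\beta$.

The risk assumption for $W=I$ and for $W=e_1e_1^T$, together with Lemma 1, gives $E_0\|\hat\Gamma\|_F^2=O(\rho qk)$ and $E_0|\hat\vartheta|^2=O(\rho q\ell+q\mu^2)$. By Cauchy–Schwarz,
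$$|E1_{\mathcal E}\langle\hat\Gamma,\Gamma\rangle|=O(qrs\sqrt{\rho\beta})=o(qrs),\qquad|E1_{\mathcal E}\langle\hat\vartheta,\vartheta\rangle|\le o(1)\,q\mu^2.\tag{8}$$

*Step 3: the choice of loss.* The matrix $W_V=\operatorname{diag}(1,wVV^T)$ has the same eigenvalues as $W_0$. Conditioning on $(\Theta,V)$ shows that the expected $W_V$-loss under $P$ is at most $\rho qR(W_0)$.

On the other hand, $\Gamma VV^T=\Gamma$ and $\|\Gamma\|_F^2=qrs$. So this loss is at least
$$1_{\mathcal E}\big\{q\mu^2+wqrs-2\langle\hat\vartheta,\vartheta\rangle-2w\langle\hat\Gamma,\Gamma\rangle\big\}.$$
Taking expectations and applying (8) completes the proof. ∎

## Appendix B: Proofs of the Main Theorems

### B.1 Proofs of Theorems in Section 2

**Proof of Theorem 1.** For the upper bound, use $\hat\theta_i=X_i1(X_i\in\mathcal A_W)$. By Lemma 2, the zero means contribute at most $4qR(W)e^{-\epsilon\ell}$ in total. The variable $|Z_i|_W^2$ has mean $\operatorname{tr}W$ and variance $2\|W\|_F^2$. So, with $p$ as in Lemma 2, a nonzero mean contributes at most
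$$(1-p)\operatorname{tr}W+\sqrt2\|W\|_F+p|\theta_i|_W^2\le(1+2\epsilon+o(1))R(W).\tag{9}$$
Now let $\epsilon\downarrow0$.

For the lower bound, first put independent $N(0,tI)$ priors on $q$ fixed rows and let $t\to\infty$. This gives $\mathrm{Risk}^*(W)\ge q\operatorname{tr}W$.

Next take $W$ diagonal, and let $s$ attain $T(W)$. Use the independent blocks prior, with independent copies of the vector $\xi$ of Lemma 3 as signals. The Bayes risk is $q$ times that of one block.

Within a block with signal row $J$, the posterior mean of row $i$ is $p_im(X_i)$, where $p_i=\Lambda(X_i)/\sum_j\Lambda(X_j)$ and $m(x)=E(\xi\mid X_J=x)$. The Bayes risk of the block is therefore
$$E|\xi|_W^2-Ep_J|m(X_J)|_W^2\ge E(1-p_J)|\xi|_W^2.$$

The average $N^{-1}\sum_j\Lambda(X_j)$ is the likelihood ratio of the block against pure noise. Hence it is below $e^{-\epsilon\ell/2}$ with probability at most $e^{-\epsilon\ell/2}$. Together with Lemma 3, this shows that $p_J\to0$ in probability, uniformly in $k$ and $W$. The fourth moment bound of Lemma 3 then gives a block risk of at least $(1-2\epsilon-o(1))T(W)$. Let $\epsilon\downarrow0$. ∎

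By Theorem 1, the price of any estimator equals
$$\tilde\rho(\hat\Theta)=q^{-1}\sup_{W\in\mathcal W}\mathrm{Risk}(\hat\Theta,W)$$
up to a factor $1+o(1)$, uniformly over estimators. We work with $\tilde\rho$ from now on.

**Proof of Theorem 2.** For (3), fix $W\in\mathcal W$ and $\Theta\in L_0[q]$. Let $S$ be a set of size $q$ containing the nonzero rows.

*Proof of (3) for $\gamma\le1$.* The function $H$ is monotone and sublinear on nonnegative vectors, and $H(1_{S^c})\le F$, with $F$ as in Lemma 5. We compare $\hat\kappa$ with two competitors.

First, replace $\hat\kappa_i$ by $1$ for all $i\notin S$. This raises $H$ by at most $F$, so optimality gives
$$\sum_{i\notin S}(1-\hat\kappa_i)^2\le F.\tag{10}$$
Second, replace $\hat\kappa_i$ by $(1-t)\hat\kappa_i$ for all $i\in S$. The new value of $H$ is at most $(1-t)H(\hat\kappa)+tF$. Using optimality and letting $t\downarrow0$ gives
$$H(\hat\kappa)\le F+2\sum_{i\in S}\hat\kappa_i(1-\hat\kappa_i).\tag{11}$$

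Write $L_i=|\hat\theta_i^J-\theta_i|_W^2$. For $i\notin S$ we have $|Z_i|_W^2\le2+\eta+h_i(W)$. Thus (10) gives
$$\sum_{i\notin S}L_i\le(3+\eta)F.\tag{12}$$

For $i\in S$, the error is $(1-\hat\kappa_i)Z_i-\hat\kappa_i\theta_i$. Expanding its square gives
$$L_i=(1-\hat\kappa_i)^2\operatorname{tr}W+\hat\kappa_i^2(|X_i|_W^2-\operatorname{tr}W)+(1-2\hat\kappa_i)(|Z_i|_W^2-\operatorname{tr}W)-2\hat\kappa_i\theta_i^TWZ_i.$$
The first two terms together are at most $(1-\hat\kappa_i)^2+\hat\kappa_i^2+\eta+\hat\kappa_ih_i(W)$. By (11) and the identity $(1-\kappa)^2+\kappa^2+2\kappa(1-\kappa)=1$, their sum over $S$ is at most $q(1+\eta)+F$.

The third term has expected absolute value at most $\sqrt2\|W\|_F\le\ell^{-1/2}$.

For the last term, put $\zeta_i=\theta_i^TWZ_i/|\theta_i|_W$, with $\zeta_i=0$ if $|\theta_i|_W=0$. Then $E\zeta_i^2\le w_1\le1/(2\ell)$. Since $\hat\kappa_i|\theta_i|_W\le\sqrt{L_i}+|Z_i|_W$,
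$$2\hat\kappa_i|\theta_i^TWZ_i|\le\ell^{-1/2}(L_i+|Z_i|_W^2)+2\ell^{1/2}\zeta_i^2.$$

Combining these bounds,
$$(1-\ell^{-1/2})\sum_{i\in S}EL_i\le q(1+\eta+3\ell^{-1/2})+EF.$$
With (12) and Lemma 5, this gives $\tilde\rho(\hat\Theta^J)\le1+20\sqrt\gamma+O(\ell^{-1/2})$.

*Proof of (3) for $\gamma>1$.* The selected rows contribute at most $\max_{|B|=q}\|Z_BW^{1/2}\|_F^2$. By (F1) and (6), its expectation is at most $K(q\operatorname{tr}W+w_1q\ell)\le Kq$.

Let $M=S\setminus\hat S$. By (6), the remaining loss is
$$\operatorname{tr}(W\Theta_M^T\Theta_M)\le y:=\|\Theta_M\Theta_M^T\|_{(\ell)}.$$
The criterion (2) is at most $F'$ at $S$, and hence also at $\hat S$. In particular, $\|X_MX_M^T-kI\|_{(\ell)}\le F'$.

Let $P_\Theta$ be the projection onto the row space of $\Theta$, which has dimension at most $q$. Then
$$\|\Theta_MZ_M^T\|_{(\ell)}\le\|Z_SP_\Theta\|\,\|\Theta_M\|_{(\ell)}\le\|Z_SP_\Theta\|\sqrt{2y}.$$
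Expanding $X_MX_M^T$ now gives $y\le2F'+2\sqrt{2y}\,\|Z_SP_\Theta\|$, and so $y\le4F'+8\|Z_SP_\Theta\|^2$. By Lemma 6 and (F2), $Ey\le Kq\sqrt\gamma$. This proves (3).

*Proof of (4).* It suffices to argue along subsequences on which $\gamma$ converges in $[0,\infty]$. If the limit is zero, the claim follows from $\rho^*\ge1$. Otherwise $\gamma$ is bounded away from zero, and we need only consider estimators with $\tilde\rho\le2$. Put
$$\omega=\min(1,\sqrt{k/q}),\qquad s=\frac{\omega}{\sqrt{128K_0}},\qquad w=\frac s2,\qquad r=\Big\lfloor\min\Big(\frac k{4096},\frac\ell s\Big)\Big\rfloor.$$
Then $r\to\infty$, $r=O(\ell)$ and $\ell=O(k)$, and (7) holds. Along a further subsequence, $rs^2/\ell\to\Delta\in(0,1]$. Take $\epsilon=\Delta/12$. Then $a\le rs^2/64\le\epsilon\ell/4$ for large $n$, so Lemma 8(i) gives
$$\tilde\rho\,R(W_0)\ge(2+\Delta/3-o(1))\ell.$$

To bound $R(W_0)$, note that $t\le\psi(t)+\log(1+4\ell)$ whenever $t\ge0$ and $\psi(t)\le2\ell$. Also, for all $t\ge0$,
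$$wt\le\psi(t)-w-\log(1-w)\le\psi(t)+w^2.$$
Hence $T(W_0)\le2\ell+\log(1+4\ell)+rw^2$. Since $\operatorname{tr}W_0\le1+\ell/2$, we get $R(W_0)\le(2+\Delta/4+o(1))\ell$. Consequently,
$$\tilde\rho\ge1+\Delta/27-o(1).$$

Finally, $rs^2/\ell$ is at least an absolute constant times $\min(\omega,k\omega^2/\ell)$. This minimum is at least $\min(\gamma,1)^2$, which proves (4). If $\ell=o(q)$, then $k/\ell\to\infty$ along the subsequence. The minimum is then eventually $\omega\ge\min(\gamma,1)^{1/2}$, which proves the stronger form.

*Proof of (5).* Since $\rho^*\ge1$, we may assume that $\gamma\ge8$. We may also assume that $\tilde\rho\le e^{(1-\epsilon)\ell}$. Take
$$r=\lfloor\ell\rfloor-1,\qquad w=1,\qquad s^2=\frac{\epsilon\gamma}{256K_0}.$$
Then (7) holds and $a\le\epsilon\ell/4$. Lemma 1 gives $R(W_0)\le4\ell$. Lemma 8(ii) now yields $\tilde\rho\ge(1-o(1))s/4$, which proves (5). ∎

### B.2 Proofs of Theorems in Section 3

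**Proof of Theorem 3.** For the upper bound, use the separable estimator $X_i1(X_i\in\mathcal A_I)$, and let $W\in\mathcal W$. By spherical symmetry, Lemma 2 and (6), each zero mean contributes at most
$$\frac{\operatorname{tr}W}{k}\,4R(I)e^{-(1+\epsilon)\ell}\le4\rho^\circ e^{-(1+\epsilon)\ell}.$$
For a nonzero mean, use the left side of (9) with $p=P(X_i\notin\mathcal A_I)$. Since $|\theta_i|_W^2\le|\theta_i|^2/(2\ell)$, Lemma 2 applied to $I$ bounds it by $(1+2\epsilon+o(1))\rho^\circ$. Thus $\rho^*\le\rho^{\rm sep}\le(1+o(1))\rho^\circ$ for every $k$.

For the lower bounds, assume that $\log k=o(\ell)$, and consider an estimator with $\tilde\rho\le\rho^\circ$. Let $\xi$ be as in Lemma 3 with all $s_j=s^*$, so that $E|\xi|^2=(1-2\epsilon)T(I)$. Use the independent blocks locations, with signals $\xi_b$ chosen as follows.

- For a separable estimator, all $\xi_b$ equal one draw of $\xi$.
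- For an arbitrary estimator and $q=o(\ell)$, the $\xi_b$ are independent copies of $\xi$.

Let $W$ be the projection onto the span of the $\xi_b$. In both cases it has rank $o(\ell)$, so $R(W)=(2+o(1))\ell$.

Put $\mathcal E_b=\{\Lambda(X_{J_b})\le e^{(1-\epsilon)\ell}\}$. Let $E^{(b)}$ denote expectation with the signal of block $b$ removed. By separability in the first case and independence in the second, a change of measure gives
$$E|\hat\theta_{J_b}|^21_{\mathcal E_b}\le\frac{e^{(1-\epsilon)\ell}}N\sum_{i\text{ in block }b}E^{(b)}|\hat\theta_i|^2.$$

In the first case, the sums on the right add up over $b$ to at most the squared error risk at $\Theta=0$, which is at most $\tilde\rho qR(I)$. In the second case, each sum is at most $\tilde\rho qR(I)$, and there are $q\le\ell$ of them. Since $\tilde\rho\,\ell R(I)\le e^{o(\ell)}$, both cases give
$$\sum_bE|\hat\theta_{J_b}|^21_{\mathcal E_b}=o(q).$$

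The $W$-loss is at least $\sum_b1_{\mathcal E_b}(|\xi_b|^2-2|\xi_b||\hat\theta_{J_b}|)$. By Lemma 3 and Cauchy–Schwarz, its expectation is at least $(1-2\epsilon-o(1))qT(I)$. Conditioning on $\Theta$ shows that this expectation is also at most $(2+o(1))\tilde\rho q\ell$. Letting $\epsilon\downarrow0$ gives $\tilde\rho\ge(1-o(1))\rho^\circ$.

For the last assertion, note that $\rho^\circ\to1$ exactly when $k=o(\ell)$. This gives sufficiency. Suppose instead that $k\ge\delta\ell$ along a subsequence, for some $\delta>0$, and put $k'=\lfloor\delta\ell\rfloor$. A separable estimator in dimension $k$ yields one in dimension $k'$: fill the other coordinates with independent noise, average over that noise, and keep the first $k'$ coordinates. By Jensen's inequality, $\tilde\rho$ does not increase. The lower bound in dimension $k'$ then keeps the price bounded away from one. ∎

**Proof of Theorem 4.** Let $q$ of the means equal $\sqrt k\,e_1$. For such a row, $y=|X_i|^2/k\to2$ in probability. The posterior law of $\kappa_i$ is proportional to $e^{kf_y(\kappa)/2}\,\Pi_n(d\kappa)$, where $f_y(\kappa)=\log\kappa-y\kappa$.

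The function $f_2$ is strictly concave with its maximum at $1/2$, and $|f_y-f_2|\le|y-2|$ on $(0,1]$. Hence, for each $\delta>0$, there are $b>0$ and a fixed interval $\mathcal I$ around $1/2$ such that
$$\Pi_n\big(|\kappa_i-\tfrac12|>\delta\mid X_i\big)\le\frac{\exp\{-k(b-2|y-2|)/2\}}{\Pi_n(\mathcal I)}.$$
Since $k/\ell\to\infty$, the right side tends to zero in probability. So $E(\kappa_i\mid X_i)\to1/2$ and $(\hat\theta_{i1}-\theta_{i1})/\sqrt k\to-1/2$ in probability.

By Fatou's lemma, the risk under $W=e_1e_1^T$ is at least $(1-o(1))qk/4$. The minimax error for this loss is $(2+o(1))q\ell$, and the claim follows. ∎
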